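\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\theoremstyle{definition}
\newtheorem{exm}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sNR}{\mathcal{N}_{\rm R}}
\newcommand{\sNNR}{\mathcal{N}_{\rm NR}}
\newcommand{\NNR}{N_{\rm NR}}
\newcommand{\Pavg}{P_{\rm avg}}
\newcommand{\Pmax}{P_{\rm max}}
\newcommand{\Rmax}{R_{\rm max}}
\newcommand{\Ropt}{R^{\rm (opt)}}
\newcommand{\av}[1]{\langle #1\rangle_K}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Optimality Proof for Power Control and Scheduling
with Hard Deadlines on On-Off Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station with peak and average power limits serves real-time (RT)
and non-real-time (NRT) users over i.i.d.\ on-off channels. Ewaisha and
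Tepedelenlio\u{g}lu stated that their queue-based algorithm with parameter
$V$ meets all constraints and comes within $C_1/(LV)$ of the optimal NRT
throughput, where $L$ is the packet length and $C_1$ is explicit. We give a
short, self-contained proof of this guarantee, with the same constant, for
every feasible instance and every rule that solves their per-slot problem.
Jensen's inequality solves that problem with one power level per slot, and
an averaging argument replaces the usual optimal stationary policy. A
separate argument gives the guarantee with probability one. The printed
statement needs two corrections, each forced by a counterexample. The
published listing must be repaired so that it does solve the per-slot
problem. Also, under arbitrary tie-breaking, rates must be added or
subtracted before lower limits are taken.
\end{abstract}

\section{Introduction}

A base station that carries voice or video alongside ordinary data must
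divide time and energy between packets that expire and packets that can
wait. Hou, Borkar and Kumar \cite{HBK} modeled the first kind of traffic by
a required delivery ratio, and Jaramillo and Srikant \cite{JS} scheduled
the two kinds together. Ewaisha and Tepedelenlio\u{g}lu \cite{ET} added
power control. Their main result \cite[Theorem 3]{ET} says that an online
algorithm satisfies all constraints and loses at most $C_1/(LV)$ in
throughput. The proof there is a sketch.

The closest work to ours is the longer version \cite{ETlong}. It solves the
per-slot problem in stages: a water-filling lemma for NRT users, a
Lagrangian calculation leading to a Lambert-function power for RT users,
and an exchange argument for the schedule. It then appeals to the
drift-plus-penalty method \cite{GNT,NeelyBook}. The most streamlined account
of that method known to us is \cite[Sec.~II]{NeelySimple}. It compares the
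algorithm with randomized policies that see only the current state, and it
relies on a theorem from \cite{NeelyBook} that such policies approach the
optimum. Huang and Neely \cite{HN} instead express the drift through a dual
function, which they relate to the optimum by convexification and
Carath\'eodory's theorem.

This paper contributes the following.
\begin{itemize}
\item The per-slot problem is solved by one use of Jensen's inequality
(Lemma~\ref{slot}), without multipliers or the Lambert function.
\item For feasible instances, the throughput bound and all constraints are
read off one drift inequality (Theorem~\ref{main}). We need no stationary
policy, achievable region or heavy-traffic assumption.
\item The same guarantee holds almost surely, without a Slater condition
(Theorem~\ref{as}). Theorem~\ref{main} does not depend on this part.
\item Two examples show that \cite[Theorem 3]{ET} is false if taken word for
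word. Our theorems include the two corresponding corrections.
\end{itemize}

The tools are known. The queues, the admission rule and $C_1$ come from
\cite{ET}, and summing a quadratic drift is standard \cite{NeelyBook}. That
a constant rate minimizes energy is the principle of lazy scheduling
\cite{UPE}. Lemma~\ref{dual} is weak duality, used much as in online
allocation \cite{BLM}. For Theorem~\ref{as} we borrow the martingale approach
of \cite{NeelyAS} and the idea of tracking the distance to a cone from
heavy-traffic analysis \cite{MS}.

Sections~\ref{model} and~\ref{problem} set up the model and the problem.
Section~\ref{algo} contains the algorithm and the proofs.
Section~\ref{compare} compares them with the printed version of \cite{ET},
and Section~\ref{concl} concludes.

\section{System Model}\label{model}

The model is that of \cite{ET}. Slots $k=1,2,\dots$ last $T$ seconds. The
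users form an RT set $\sNR$ and an NRT set $\sNNR$ of size $\NNR\ge1$.
Logarithms are natural, and we drop the slot index when it is clear.

\subsection{Packet Arrival Model}

In slot $k$, user $i$ receives $a_i(k)\in\{0,1\}$ packets of $L$ bits, with
$\E a_i(k)=\lambda_i$, and has channel gain $\gamma_i(k)\in\{0,1\}$. The
states $\omega(k)=(a_i(k),\gamma_i(k))_i$ are i.i.d.\ over slots, and the
base station sees $\omega(k)$ before acting. An RT packet expires at the end
of its slot. An NRT packet is either admitted to a buffer or rejected, and
$r_i(k)\in\{0,a_i(k)\}$ is the number admitted.

\subsection{Service Model}

An \emph{allocation} consists of durations $\mu_i\ge0$ with $\sum_i\mu_i=T$
and powers $P_i\in[0,\Pmax]$. The service offered to user $i$ and the power
consumed in the slot are
\[
b_i=\mu_i\log(1+\gamma_iP_i),\qquad P=\frac1T\sum_i\mu_iP_i .
\]
An RT user is either skipped ($s_i=0$, $\mu_i=0$) or sent a whole packet
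($s_i=1$, which requires $a_i=1$ and $b_i=L$). Put $\Rmax=\log(1+\Pmax)$.

The NRT buffers start empty and obey
\begin{equation}\label{Q}
Q_i(k+1)=\big(Q_i(k)+Lr_i(k)-b_i(k)\big)^+ .
\end{equation}
The number of bits actually delivered is $\hat b_i=\min\{b_i,Q_i+Lr_i\}$, so
\begin{equation}\label{flow}
\sum_{k=1}^K\hat b_i(k)=L\sum_{k=1}^K r_i(k)-Q_i(K+1).
\end{equation}
The heavy-traffic assumption of \cite{ET} makes $\hat b_i=b_i$. We count
delivered bits and do not need that assumption.

\section{Problem Formulation}\label{problem}

Write $\av{x}=\frac1K\sum_{k=1}^K\E\,x(k)$. Given delivery ratios $q_i\in[0,1]$
and a power budget $\Pavg\ge0$, the problem is to choose allocations and
admissions that maximize
\begin{equation}\label{obj}
\overline R=\liminf_{K\to\infty}\frac1L\sum_{i\in\sNNR}\av{\hat b_i}
\end{equation}
subject to
\begin{align}
\liminf_{K\to\infty}\av{\hat b_i-Lr_i}&\ge0, && i\in\sNNR,\label{cN}\\
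\liminf_{K\to\infty}\av{s_i}&\ge\lambda_iq_i, && i\in\sNR,\label{cR}\\
\limsup_{K\to\infty}\av{P}&\le\Pavg.\label{cP}
\end{align}
Let $\Ropt$ be the supremum of $\overline R$ over all feasible policies,
including those that know the future.

In \cite{ET}, each rate in \eqref{obj} and \eqref{cN} has its own lower or
upper limit. The two forms agree when the individual averages converge, and
$\Ropt$ is in any case at least the optimum $\sum_i\Ropt_i$ of \cite{ET}.
Example~\ref{ties} shows why the limits must be placed as above. Also,
\cite{ET} argues with expectations but writes the rates and the power as
sample-path averages. Theorems~\ref{main} and~\ref{as} cover the two readings.

\section{Proposed Algorithm}\label{algo}

\subsection{Virtual Queues}

Constraints \eqref{cR} and \eqref{cP} are tracked by queues that start at
zero:
\begin{align}
Y_i(k+1)&=\big(Y_i(k)+q_ia_i(k)-s_i(k)\big)^+,\quad i\in\sNR,\label{Y}\\
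X(k+1)&=\big(X(k)+P(k)-\Pavg\big)^+.\label{X}
\end{align}
With $U=(Y,Q,X)$, the three recursions read $U(k+1)=(U(k)+d(k))^+$, where
\[
d=\big((q_ia_i-s_i)_{i\in\sNR},\ (Lr_i-b_i)_{i\in\sNNR},\ P-\Pavg\big).
\]
Each coordinate of $d$ is a difference of nonnegative numbers. Hence
$\|d\|^2\le2C_1$ in the Euclidean norm, where
\begin{multline*}
2C_1=\sum_{i\in\sNR}(q_i^2+1)+\Pmax^2+\Pavg^2\\
+\NNR\big(L^2+T^2\Rmax^2\big)
\end{multline*}
defines the constant of \cite{ET}.

\subsection{The Per-Slot Problem}

For a vector $u=(Y,Q,X)\ge0$, give each allocation the weight
\[
\Psi(u)=\sum_{i\in\sNR}Y_i(s_i-q_ia_i)+\sum_{i\in\sNNR}Q_ib_i+X(\Pavg-P).
\]
Up to terms that do not depend on the allocation, this is the objective of
the per-slot problem \cite[(20)]{ET}. Algorithm~\ref{alg} maximizes it with
one sort and one scan. Ties may be broken in any way that does not look at
future slots.

\begin{algorithm}
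\caption{Decisions in slot $k$, with parameter $V>0$}\label{alg}
\begin{algorithmic}[1]
\STATE List the $m$ RT users with $a_i=\gamma_i=1$ in the order
$Y_{(1)}\ge\dots\ge Y_{(m)}$.
\STATE Let $i^*\in\sNNR$ maximize $\gamma_iQ_i$, with maximum value $Q^*$.
\STATE Set $P^*=\min\{(TQ^*/X-1)^+,\Pmax\}$. This means $0$ if $Q^*=0$, and
$\Pmax$ if $X=0<Q^*$.
\STATE With $B_n=\max\{nL,\,T\log(1+P^*)\}$, choose an integer
$0\le n\le\min\{m,T\Rmax/L\}$ that maximizes
\[
J_n=\sum_{j\le n}Y_{(j)}+Q^*(B_n-nL)-X(e^{B_n/T}-1).
\]
\STATE Use power $e^{B_n/T}-1$ throughout the slot. Give $LT/B_n$ seconds to
each of the first $n$ listed users and the remaining time to $i^*$.
\STATE For $i\in\sNNR$, set $r_i=a_i$ if $Q_i<V$ and $r_i=0$ otherwise.
Apply \eqref{Q}, \eqref{Y} and \eqref{X}.
\end{algorithmic}
\end{algorithm}

\begin{lma}\label{slot}
For every state and every $u\ge0$, Steps 1--5 produce an allocation that
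maximizes $\Psi(u)$.
\end{lma}

\begin{proof}
Take any allocation. Suppose it serves $n$ RT packets and offers
$B=\sum_ib_i$ bits in total, so that $n\le m$ and $nL\le B\le T\Rmax$. By
Jensen's inequality,
\[
\frac BT\le\sum_i\frac{\mu_i}{T}\log(1+P_i)\le\log(1+P).
\]
The part of $\Psi(u)$ that depends on the allocation is therefore at most
\[
\sum_{j\le n}Y_{(j)}+Q^*(B-nL)-X(e^{B/T}-1).
\]
This is concave in $B$, with derivative $Q^*-(X/T)e^{B/T}$. On $[0,T\Rmax]$ it
is maximized at $T\log(1+P^*)$, so on $[nL,T\Rmax]$ it is maximized at $B_n$,
with value $J_n$. Step~5 attains $J_n$, and its power is at most $\Pmax$
because $B_n\le T\Rmax$.
\end{proof}

\subsection{Optimality of the Algorithm}

Let $H(u,\omega)$ be the maximum of $\Psi(u)$ in state $\omega$, and let
$G(u)=\E\,H(u,\omega(1))$. The next lemma is all we need to know about
competing policies.

\begin{lma}\label{dual}
If a feasible policy has throughput $\overline R$, there are numbers
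$\rho_i\in[0,\lambda_i]$, $i\in\sNNR$, with $\sum_i\rho_i\ge\overline R$ and
\begin{equation}\label{G}
G(u)\ge L\sum_{i\in\sNNR}Q_i\rho_i\quad\text{for all }u=(Y,Q,X)\ge0 .
\end{equation}
\end{lma}

\begin{proof}
Choose a subsequence of horizons $K$ along which each $\av{\hat b_i}/L$
converges, and call the limits $\rho_i$. Then $\sum_i\rho_i\ge\overline R$, and
$\rho_i\le\lambda_i$ by \eqref{flow}. Fix $u$. In every slot the policy's
allocation has weight at most $H(u,\omega(k))$. Averaging, and using
$b_i\ge\hat b_i$, gives
\[
G(u)\ge\sum_iY_i\big(\av{s_i}-\lambda_iq_i\big)+\sum_iQ_i\av{\hat b_i}
+X\big(\Pavg-\av{P}\big).
\]
Let $K\to\infty$ along the subsequence and apply \eqref{cR} and \eqref{cP}.
\end{proof}

\begin{thm}\label{main}
Suppose \eqref{cN}--\eqref{cP} are feasible, and let $V>0$. Run
Algorithm~\ref{alg}, or any causal rule that maximizes $\Psi(U(k))$ in each
slot and then follows Step~6. Then $Q_i(k)<V+L$ for all $i$ and $k$,
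constraints \eqref{cN}--\eqref{cP} hold, and
\begin{equation}\label{gap}
\overline R\ge\Ropt-\frac{C_1}{LV}.
\end{equation}
\end{thm}

\begin{proof}
A buffer grows only when it is below $V$, and then by at most $L$. So
$Q_i<V+L$, and \eqref{flow} gives
\begin{equation}\label{same}
\av{\hat b_i-Lr_i}\to0,
\end{equation}
which proves \eqref{cN}.

Take $\rho$ from Lemma~\ref{dual} for any feasible policy. Let $\E_k$ denote
expectation given the history before slot $k$. The rule attains the weight
$H(U(k),\omega(k))$, by Lemma~\ref{slot} in the case of Algorithm~\ref{alg},
and $\omega(k)$ is independent of that history. Thus, in slot $k$, with sums
over $\sNNR$,
\begin{align}
\E_k[U\cdot d]&=L\sum_iQ_i\,\E_kr_i-G(U)\label{exact}\\
&\le L\sum_iQ_i(\E_kr_i-\rho_i)\notag\\
&\le LV\sum_i(\E_kr_i-\rho_i).\label{key}
\end{align}
The first inequality is \eqref{G}. The second holds term by term, because
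$\E_kr_i=\lambda_i\ge\rho_i$ when $Q_i<V$, and $\E_kr_i=0\le\rho_i$ when
$Q_i\ge V$.

Now $\|U(k+1)\|^2\le\|U(k)\|^2+2U(k)\cdot d(k)+2C_1$. Taking expectations and
summing over $k\le K$ yields
\begin{equation}\label{sum}
\frac{\E\|U(K+1)\|^2}{2K}\le C_1+LV\sum_i\big(\av{r_i}-\rho_i\big).
\end{equation}
The left side is nonnegative, so $\sum_i\av{r_i}\ge\sum_i\rho_i-C_1/(LV)$. By
\eqref{same}, taking the supremum over feasible policies gives \eqref{gap}.

The right side of \eqref{sum} is bounded, so $\E\|U(K+1)\|=O(\sqrt K)$. Since
$\sum_{k\le K}d(k)\le U(K+1)$ in every coordinate, $\limsup_K\av{d}\le0$ in
every coordinate. The $Y$ and $X$ coordinates are \eqref{cR} and \eqref{cP}.
\end{proof}

\subsection{Sample-Path Averages}

By Fatou's lemma, a policy that meets the constraints almost surely also
meets them in expectation, and its mean sample-path throughput is at most
$\Ropt$. So $\Ropt$ is a valid benchmark for sample paths too.

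We use two classical facts.
\begin{itemize}
\item \emph{Hoffman's bound} \cite{Hoffman}. For each matrix $A$ there is a
constant $c$ such that $\dist(y,\{x:Ax\le0\})\le c\|(Ay)^+\|_\infty$ for
all $y$.
\item \emph{The martingale strong law} \cite[Theorem 2.18]{HH}. If $\eta(k)$ is
determined by the end of slot $k$ and $\sum_k\E\,\eta(k)^2/k^2<\infty$, then
$\frac1K\sum_{k\le K}(\eta(k)-\E_k\eta(k))\to0$ almost surely.
\end{itemize}

\begin{thm}\label{as}
Under the hypotheses of Theorem~\ref{main}, \eqref{cN}--\eqref{cP} and
\eqref{gap} hold with probability one when the algorithm's averages
$\av{x}$ are replaced by $\frac1K\sum_{k\le K}x(k)$.
\end{thm}

\begin{proof}
\emph{Constraints.} Relation \eqref{same} holds on every path. By \eqref{sum},
$\sum_j\E\|U(j^2)\|^2/j^4<\infty$, so $U(j^2)/j^2\to0$ almost surely. The
increments of $U$ are bounded, so $U(K)/K\to0$. Now \eqref{cR} and \eqref{cP}
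follow from $\sum_{k\le K}d(k)\le U(K+1)$ and the strong law for the arrivals.

\emph{Throughput.} Fix $\rho$ from Lemma~\ref{dual} with $\sum_i\rho_i>0$; if
there is none, \eqref{gap} is trivial. Below, $c$ and $\delta$ are positive
constants that do not depend on $k$ and may change from line to line.

There are finitely many states and RT schedules, so $g(y)=G(y,0,0)$ is a
maximum of finitely many linear functions. By \eqref{G} it is nonnegative
for $y\ge0$. Define
\[
\mathcal Z=\{(y,0,0):y\ge0,\ g(y)\le0\},\quad D(k)=\dist(U(k),\mathcal Z).
\]
Switching off the NRT transmissions lowers $P$ by at least
$\sum_{i\in\sNNR}b_i/T$, because $\log(1+x)\le x$. This gives the middle
inequality in
\[
G(Y,Q,X)\ge G(Y,0,X)\ge G\big(Y,\tfrac XT\mathbf 1,X\big)
\ge\frac{LX}{T}\sum_i\rho_i ,
\]
where $\mathbf 1$ is the all-ones vector and the last step is \eqref{G}.
Also $G(Y,0,X)\ge g(Y)-X\Pmax$. Hence $X+g(Y)\le c\,G(Y,Q,X)$. Since $Q(k)$ is
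bounded, Hoffman's bound gives
\begin{equation}\label{DG}
D(k)\le c\big(1+G(U(k))\big).
\end{equation}

Let $z(k)$ be the point of $\mathcal Z$ nearest to $U(k)$, and put
$\xi(k)=(U(k)-z(k))\cdot d(k)$. Because $z(k)\ge0$, we have
$D(k+1)\le\|U(k)+d(k)-z(k)\|$, so
\begin{equation}\label{D2}
D(k+1)^2\le D(k)^2+2\xi(k)+2C_1 .
\end{equation}
Moreover, $-z(k)\cdot d(k)$ is the weight $\Psi(z(k))$ of the chosen
allocation, whose conditional mean is at most $G(z(k))\le0$. Therefore
\begin{equation}\label{xi}
\E_k\xi(k)\le\E_k[U(k)\cdot d(k)].
\end{equation}

Write $D=D(k)$ and $D'=D(k+1)$. Combining \eqref{exact} with
\eqref{DG}--\eqref{xi} gives $\E_k[D'^2-D^2]\le c-\delta D$. Since
$|D'-D|\le\sqrt{2C_1}$, the identity
\[
D'^3-D^3=\tfrac32D(D'^2-D^2)+(D'-D)^2\big(D'+\tfrac12D\big)
\]
then gives $\E_k[D'^3-D^3]\le c-\delta D^2$. Summing,
$\sum_{k\le K}\E D(k)^2=O(K)$. Grouping $k$ into dyadic blocks shows that
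$\sum_k\E D(k)^2/k^2<\infty$.

As $|\xi(k)|\le\sqrt{2C_1}\,D(k)$, the martingale strong law applies to
\[
\eta(k)=\xi(k)-LV\sum_i(r_i(k)-\rho_i).
\]
By \eqref{key} and \eqref{xi}, $\E_k\eta(k)\le0$. By \eqref{D2} and $D(1)=0$,
$\sum_{k\le K}\xi(k)\ge-KC_1$. So, almost surely,
\[
\liminf_{K\to\infty}\frac1K\sum_{k\le K}\sum_ir_i(k)
\ge\sum_i\rho_i-\frac{C_1}{LV}.
\]
Apply \eqref{same}, and let $\rho$ run through a sequence with
$\sup\sum_i\rho_i\ge\Ropt$.
\end{proof}

\section{Comparison with the Printed Statement}\label{compare}

Nothing in this section is used in the proofs above.

\subsection{The Closed-Form Policies}

The Lambert power of \cite{ET} is the water-filling power in disguise. Let
$t=TQ^*/X\ge1$ and ignore the cap $\Pmax$. The best NRT weight per second is
then $\Psi^*=Q^*\log t-(X/T)(t-1)$, so $T\Psi^*/X-1=t(\log t-1)$. The
principal Lambert branch satisfies $W_0(t(\log t-1)/e)=\log t-1$. Thus the RT
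power \cite[(26)]{ET} is
\begin{equation}\label{lambert}
\frac{t(\log t-1)}{W_0\big(t(\log t-1)/e\big)}-1=t-1,
\end{equation}
by continuity when $t=e$.

The scheduling thresholds of \cite{ET} are also contained in Step~4. For
admissible $n\ge1$ we have $J_n-J_{n-1}=Y_{(n)}-\tau_n$, where
\[
\tau_n=\int_{(n-1)L}^{nL}\max\Big\{Q^*,\frac XTe^{x/T}\Big\}\,dx
\]
is nondecreasing in $n$. So it is optimal to serve exactly those admissible
$n$ with $Y_{(n)}>\tau_n$. Take $T=1$ and $0<P^*<\Pmax$. Then $\tau_n$ is the
threshold of \cite[(30)]{ET} when $nL\le B_0$, that of \cite[(29)]{ET} when
$(n-1)L\ge B_0$, and that of Condition~2 in \cite{ET} in the remaining case.

\subsection{Why Corrections Are Needed}

The algorithm of \cite{ET} is designed to maximize $\Psi(U(k))$, and our
theorems cover every rule that does so. The printed listing does not always
do so. It omits the cap $\Pmax$ on RT powers, and its Condition~1 shuts out
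the NRT users whenever an RT packet would not fit in the slot at the Lambert
power.

\begin{exm}[The listing must be repaired]\label{listing}
Let $T=L=1$, $\Pmax=e-1$ and $\Pavg=1$. Take one NRT user and one RT user with
$q_i=0$, both always on and with $\lambda_i=1$. Write $Q$ for the NRT backlog.
If $Q\le X$, the listing gives the NRT user zero power. If $X<Q<eX$, then by
\eqref{lambert} Condition~1 holds and that user gets no time. So it is served
only at power $e-1$, which costs $e-1$ units of energy per packet. If the
power constraint holds, the throughput is at most $1/(e-1)<0.59$ for every
$V$. Constant power $1$ achieves $\log2>0.69$. Hence the claimed guarantee
fails for the listing when $V$ is large.
\end{exm}

\begin{exm}[The limits cannot be taken separately]\label{ties}
Let $T=L=1$ and $\Pavg=\Pmax=e-1$, and let $V\ge2$ be an integer. Take no RT
traffic and three NRT users, always on and with $\lambda_i=1$. Then
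$X\equiv0$, and each slot after the first sends one packet from a longest
queue.

In such a slot, the deficit $\sum_i(V-Q_i)$ changes by one minus the number of
queues below $V$. While the deficit is at least $2$, two or more queues are
below $V$ in that slot or the next. So the deficit falls to $1$ and stays
there. From then on, the two users not just served are always tied at $V$.

Ties are arbitrary in \cite[Lemma 2]{ET}, so we may starve each user in turn,
for periods that grow fast enough. The total throughput is the optimal value
$1$. Yet each user's throughput has lower limit $0$, and its admission rate
has upper limit $1/2$. With separate limits, \cite[(7)]{ET} fails, and so does
the bound \cite[(32)]{ET} once $V>C_1$.
\end{exm}

We make no claim about whether the individual averages converge under a
fixed tie-breaking rule. Whenever they do, our theorems give the bound and
the constraints in their original form.

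\section{Conclusions}\label{concl}

For feasible instances with i.i.d.\ arrivals and on-off channels, any exact
solution of the per-slot problem of \cite{ET}, with threshold admission,
meets the constraints \eqref{cN}--\eqref{cP} and has total throughput within
$C_1/(LV)$ of the optimum. In expectation this follows from Jensen's
inequality, one averaging step and one drift inequality. Measuring the
queues by their distance to a cone gives the same conclusion with
probability one.

\end{document}
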